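# Crossing and Ordering of Trajectories of Unequal Length in Laplacian Eigenmaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian Eigenmaps can linearize a stable Dynamical System (DS) from $K$ sampled trajectories joined in a cycle at the attractor. The existing guarantees assume that all trajectories have the same number of samples. We ask how unequal these numbers may be before the planar embedding intersects itself. For trajectories of at least $N$ samples, we prove that the smallest harmful excess is exactly $2N$ samples when $K=3$, and exactly one sample when $K=4$. For all $K\ge4$ it is of order $\min\{K^{3/4}N^{1/2},K^{3/2}\}$, so it does not keep growing with the length of the trajectories. We find the sharp constant for large $K$ and $N\gg K^{3/2}$. We also show that, as the sampling frequency grows, the embedding arranges the trajectories by their durations, regardless of their positions around the attractor. For independent durations with a common density, the probability of an embedding without crossings tends to $2/(K-1)!$.

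## 1. Introduction

One way to learn a stable Dynamical System (DS) from demonstrations is to look for coordinates in which the motion is simple. If a diffeomorphism sends the demonstrated trajectories to those of a stable latent system, then pulling the latent system back gives a stable model (Neumann and Steil, 2015; Perrin and Schlehuber-Caissier, 2016; Rana et al., 2020). A diffeomorphism is injective, so disjoint demonstrations need disjoint latent trajectories. This paper studies when the latent trajectories supplied by Laplacian Eigenmaps (Belkin and Niyogi, 2003) meet this requirement.

### 1.1 Linear Embeddings of Sampled Trajectories

Fichera and Billard (2022) represent $K$ trajectories with a common attractor by $K$ path graphs whose last nodes form a cycle. They prove that two Laplacian eigenvectors with the same eigenvalue draw every path on a straight line. For paths of equal length, the block circulant analysis of Gupta et al. (2022) provides a suitable double eigenvalue. The embedding then serves as the target of a learned diffeomorphism.

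Trajectories recorded at a fixed frequency rarely have equal lengths. The double eigenvalue then generally splits and the paths bend. The theory of Fichera and Billard does not say whether the bent paths stay apart. Their planar experiments use three trajectories per attractor, which turns out to be an exceptional number.

### 1.2 Spectral Drawings without Crossings

Drawing a graph with its first two non-constant eigenvectors goes back to Hall (1970). The known guarantees against crossings concern related constructions. Tutte (1963) fixes a convex boundary and extends it harmonically, and Urschel and Zikatanov (2020) study the choice of that boundary. Lovász and Schrijver (2016) embed 2-connected outerplanar graphs through the normalized two-dimensional kernel of a single matrix. Lin and Shirazi (2024) characterize the individual second and third eigenvectors of weighted cycles.

Our graph is not 2-connected, and our two coordinates have different eigenvalues. The crossings that we find are caused by this difference. We know of no earlier threshold for their appearance.

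### 1.3 Trajectories of Unequal Length

One might expect a small relative difference in length to be harmless. We show that this is true for three trajectories and false for any larger number. For $K\ge4$ the tolerated difference is at most of order $K^{3/2}$ samples, however long the trajectories are (Thm. 10). We determine its order for all lengths, its sharp constant for many long trajectories, and its exact value for $K=3,4$ (Thm. 11). We then identify the arrangements of trajectories that survive at high sampling frequency (Thm. 12).

The analysis rests on two observations. In logarithmic coordinates all the paths are translates of pieces of one curve. Moreover, the eigenvalue gap that bends this curve also forces neighbouring paths to start apart.

## 2. Problem Formulation

Let $K\ge3$ and let $\mathbf p=(p_k)$, $k\in\mathbb Z/K$, be integers with $p_k\ge2$. The graph $G(\mathbf p)$ consists of the paths $\nu^k_1,\dots,\nu^k_{p_k}$ and of the cycle through their last nodes, taken in the order of $k$. We call $p_k$ the *length* of path $k$, and $\nu^k_{p_k}$ its *root*. A DS with several attractors gives one such component per attractor.

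Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the unweighted Laplacian $L$ of $G(\mathbf p)$. An *eigenmap* is a pair $\Phi=(x,y)$ of orthogonal eigenvectors for $\lambda_1$ and $\lambda_2$, extended affinely along the edges. We call $\mathbf p$ *faithful* if every eigenmap is injective on the whole graph, edges included. The *tolerance* is

$$\Delta(K,N)=\min\big\{D\ge0:\ \text{some }\mathbf p\in\{N,\dots,N+D\}^K\text{ is not faithful}\big\}.$$

Our goals are a) to determine $\Delta(K,N)$, and b) to decide which trajectories of given durations remain faithful when they are sampled more and more finely.

We write $L_C$ for the Laplacian of the cycle, $(x_k,y_k)$ for the image of root $k$, and

$$\ell_k=p_k-\tfrac12,\quad P=\max_kp_k,\quad\bar\ell=P-\tfrac12,\quad\omega=\frac{2\pi}K,\quad\kappa=2-2\cos\omega .$$

Thus $\kappa$ is the smallest positive eigenvalue of $L_C$, and it is double. We parametrize eigenvalues by $\lambda=2-2\cos\theta$ with $0<\theta<\pi$, and $\theta_i$ corresponds to $\lambda_i$.

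## 3. Geometry of the Embedding

We first eliminate the paths from the eigenvalue problem. Define

$$m(\ell,\theta)=1-\cos\theta+\sin\theta\tan\ell\theta,\qquad H(\theta)=L_C-\operatorname{diag}\big(m(\ell_k,\theta)\big).$$

**Lemma 1.**

*(a) The eigenvectors for $\lambda$ are the non-zero vectors $u(\nu^k_n)=a_k\cos((n-\frac12)\theta)$ whose root values $w_k$ satisfy*

$$(L_Cw)_k=2a_k\sin(\theta/2)\sin p_k\theta. \tag{1}$$

*If no $\cos\ell_k\theta$ vanishes, Eq. 1 reads $H(\theta)w=0$. The number of eigenvalues of $L$ below $\lambda$ is then*

$$\#\{(k,\theta'):0<\theta'<\theta,\ \cos\ell_k\theta'=0\}+\#\{\text{negative eigenvalues of }H(\theta)\}. \tag{2}$$

*(b) While $\ell_k\theta<\pi/2$, the ratio $m(\ell_k,\theta)/\lambda$ is non-decreasing in $\theta$ and lies in $[p_k,\ p_k/\cos\ell_k\theta]$.*

*(c) Let $\vartheta_p$ be the unique solution of $m(p-\frac12,\vartheta)=\kappa$ in $(0,\frac\pi{2p-1})$. If all $p_k\ge N$, then $\vartheta_P\le\theta_1\le\theta_2\le\vartheta_N$ and $\lambda_2\le\kappa/N$.*

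**Proof.** See Appendix A. ∎

For the rest of this section we assume

$$K\ge4,\qquad\bar\ell\,\theta_2<\pi/2. \tag{3}$$

Put $r=\lambda_2/\lambda_1$ and $m_{ik}=m(\ell_k,\theta_i)$. By Lem. 1(b), $m_{2k}\ge r\,m_{1k}>0$.

### 3.1 The Image of the Cycle

Parametrize the cycle by $s\in\mathbb R/K\mathbb Z$, with root $k$ at $s=k$. Primes on $x$ and $y$ denote derivatives in $s$.

**Lemma 2.** *After a change of sign of $y$ if necessary, $U=xy'-yx'$ is positive on every edge of the cycle. The image of the cycle winds exactly once around the origin.*

**Proof.** See Appendix B. ∎

We fix this sign. A short path runs close to a flow line of the field $(\lambda_1x,\lambda_2y)$. The next result says that the cycle crosses these flow lines with a margin proportional to the eigenvalue gap, whatever the lengths are.

**Proposition 3.** *Let $V=xy'-r\,yx'$ and $q=x'/x$. At every interior point of a cycle edge with $xy\ne0$,*

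$$V>(r-1)\,|xy|/K. \tag{4}$$

*If $m_{1k}\le1/(2\sqrt K)$ for all $k$, then also*

$$V>(r-1)\,|xy|\,|q|/(2\sqrt K). \tag{5}$$

**Proof.** Negating one coordinate while reversing $s$ preserves $U$, $V$ and $|q|$. We may therefore assume $x,y>0$ at the given point $s$. Let $z$ be the next zero of $x$, and put $E=x(s)^{-2}\int_s^zx'^2$.

At root $k$ the slope $x'$ jumps by $-m_{1k}x_k$, and $U$ jumps by $-(m_{2k}-m_{1k})x_ky_k$. By Lem. 2, $U(z)>0$ and $y/x$ increases on $(s,z)$. Hence

$$U(s)>\sum_{s<k<z}(m_{2k}-m_{1k})x_ky_k\ \ge\ (r-1)\frac{y(s)}{x(s)}\sum_{s<k<z}m_{1k}x_k^2 .$$

Integration by parts shows that the last sum equals $\int_s^zx'^2+x(s)x'(s)$. Thus, at the point $s$,

$$V=U-(r-1)yx'>(r-1)\,xy\,E .$$

The Cauchy–Schwarz inequality gives $E\ge1/(z-s)\ge1/K$. This proves Eq. 4, and also Eq. 5 when $|q|\le2/\sqrt K$. If $q<0$, the concavity of $x$ on $(s,z)$ gives $E\ge|q|$. If $q>2/\sqrt K$, the slope after the next root $k$ is at least $x(s)\big(q-m_{1k}(1+q)\big)\ge x(s)q/2$. The edge after that root then gives $E\ge q^2/4\ge q/(2\sqrt K)$. ∎

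### 3.2 The Images of the Paths

Let $c_\theta(t)$ equal $\cos t\theta$ at $t=\frac12,\frac32,\dots$ and be affine in between. Write $c_i=c_{\theta_i}$. By Eq. 3, both $c_i$ are positive and strictly decreasing on $[\frac12,\bar\ell]$. Path $k$ is drawn as

$$t\mapsto\Big(x_k\frac{c_1(t)}{c_1(\ell_k)},\ y_k\frac{c_2(t)}{c_2(\ell_k)}\Big),\qquad\tfrac12\le t\le\ell_k .$$

It is injective, and it stays in the open quadrant or open half-axis that contains its root.

In each open quadrant we use the coordinates $X=\log|x|$ and $I=\log|y|-r\log|x|$. Along the cycle, $X'=q$ and $I'=V/(xy)$. Set $F_k=\log c_1(\ell_k)$ and $F_*=\log c_1(\frac12)$, and define a piecewise smooth function $g$ by

$$g(\log c_1(t))=\log c_2(t)-r\log c_1(t),\qquad\tfrac12\le t\le\bar\ell .$$

A path with root $(X_k,I_k)$ is then the curve

$$I=I_k+g(X-X_k+F_k)-g(F_k),\qquad0\le X-X_k\le F_*-F_k. \tag{6}$$

**Lemma 4.** *We have $0\le g'\le r\big(c_1(\bar\ell)/c_2(\bar\ell)-1\big)$. At a point whose parameter satisfies $|t-n|<\frac12$, with $n$ an integer,*

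$$\log\Big(1+\frac{g'}r\Big)=\int_{\theta_1}^{\theta_2}\big(T(\beta)+O(\theta\beta)\big)\frac{d\theta}\theta,\qquad T(\beta)=\frac{2\beta}{\sin2\beta}-1. \tag{7}$$

*Here $\beta=\beta(t,\theta)$ lies in $[(n-\frac12)\theta,(n+\frac12)\theta]$, and the implied constant is absolute.*

**Proof.** See Appendix C. ∎

Let $\sigma=\sup g'$ and $\Omega=\max_{j,k}|F_j-F_k|$. We obtain one test that excludes crossings and one that produces them.

**Proposition 5.**

*(a) Suppose that $V>\sigma|xy|(|q|+\Omega)$ at every interior point of a cycle edge with $xy\ne0$. Then $\Phi$ is injective.*

*(b) Let roots $j$ and $k$ lie in the same open quadrant, with $p_j<p_k$. Put*

$$h=F_j-F_k,\qquad\xi=|X_j-X_k|,\qquad\Gamma=\int_0^h\big(g'(F_j-v)-g'(F_*-v)\big)\,dv .$$

*If $\sigma\xi<I_j-I_k<\Gamma-\sigma\xi$, then the images of paths $j$ and $k$ meet.*

**Proof.** (a) By Lem. 2 the cycle is embedded. It meets each half-axis once and each open quadrant in one arc, so it suffices to work in one open quadrant. Integrating the hypothesis along that arc gives, for $s\ne\tilde s$,

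$$|I(s)-I(\tilde s)|>\sigma\big(|X(s)-X(\tilde s)|+\Omega|s-\tilde s|\big). \tag{8}$$

On path $k$ we have $|I-I_k|\le\sigma|X-X_k|$, so this path meets the cycle only at its root. Suppose that two paths $j\ne k$ meet. By Eq. 6 there are $\sigma_1,\sigma_2\in[0,\sigma]$ with

$$I_j-I_k=\sigma_1(F_j-F_k)-\sigma_2(F_j-F_k-X_j+X_k).$$

Hence $|I_j-I_k|\le\sigma(\Omega+|X_j-X_k|)$, which contradicts Eq. 8.

(b) Since $g$ is non-decreasing, $\Gamma\le g(F_j)-g(F_k)$ and $\Gamma\le g(F_*-h)-g(F_k)$. Thus $\sigma\xi<\Gamma\le\sigma\min\{h,F_*-F_j\}$. It follows that both paths are defined for

$$\max\{X_j,X_k\}\le X\le X_j+F_*-F_j .$$

Consider the value of $I$ on path $j$ minus its value on path $k$. At the left end it is at least $I_j-I_k-\sigma\xi>0$. At the right end it is at most $I_j-I_k-\Gamma+\sigma\xi<0$. So it vanishes in between. ∎

For equal lengths, Lem. 1(c) gives Eq. 3 and $r=1$, so $\sigma=0$. Equal lengths are therefore faithful, and $\Delta(K,N)\ge1$.

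## 4. Determining the Tolerance

### 4.1 Short Trajectories

Both the bending $\sigma$ and the margin of Prop. 3 carry the factor $r-1$. It cancels, and this leaves a guarantee that needs no information on the eigenvalue gap.

**Proposition 6.** *Let $K\ge4$. If $\lambda_2P^2\le1/(2\sqrt K)$, then $\mathbf p$ is faithful. This holds whenever*

$$N\le p_k\le\frac{K^{3/4}N^{1/2}}{\sqrt8\,\pi}\qquad\text{for all }k .$$

**Proof.** See Appendix D. ∎

The scale $K^{3/4}N^{1/2}$ cannot be enlarged.

**Proposition 7.** *Let $K\to\infty$ and $N=O(K^{3/2})$, and let $A\to\infty$ with $A\le K^{1/8}$. Then eventually there are lengths between $N$ and $2\lceil AK^{3/4}N^{1/2}\rceil$ for which the images of two neighbouring paths meet.*

**Proof.** See Appendix E. ∎

### 4.2 Long Trajectories

Let $\alpha\in(0,\pi/2)$ solve $\alpha\tan\alpha=4\pi^2N/K^2$, and define

$$D_*=\Psi(\alpha)\,\frac{K^{3/2}}{\sqrt8\,\pi},\qquad\Psi(\alpha)=\sin\alpha\,\sqrt{\frac{2\alpha+\sin2\alpha}{2\alpha-\sin2\alpha}} . \tag{9}$$

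The function $\Psi$ extends to a positive continuous function on $[0,\pi/2]$, with $\Psi(0)=\sqrt3$ and $\Psi(\pi/2)=1$.

**Proposition 8.** *Let $K\to\infty$, and let $D\ge1$ be an integer with $D=o(\min\{N,K^2\})$.*

*(a) If $\limsup D/D_*<1$, then eventually every $\mathbf p\in\{N,\dots,N+D\}^K$ is faithful.*

*(b) Let $p_k=N+D$ when $\cos2\omega k>0$, and $p_k=N$ otherwise. If $\liminf D/D_*>1$, then eventually the images of two neighbouring paths meet.*

**Proof.** See Appendix F. ∎

The remaining regime is a fixed number of trajectories.

**Proposition 9.** *For every $K\ge4$, $\sup_{N\ge2}\Delta(K,N)$ is finite.*

**Proof.** See Appendix H. ∎

We can now state the main result.

**Theorem 10.** *There are absolute constants $c,C>0$ such that, for all $K\ge4$ and $N\ge2$,*

$$c\,\min\{K^{3/4}N^{1/2},K^{3/2}\}\ \le\ \Delta(K,N)\ \le\ C\,\min\{K^{3/4}N^{1/2},K^{3/2}\}.$$

*If $K\to\infty$ and $N/K^{3/2}\to\infty$, then $\Delta(K,N)=(1+o(1))D_*$.*

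**Proof.** The last claim is Prop. 8 with $D=\lfloor(1\pm\varepsilon)D_*\rfloor$. Write $\Theta$ for the minimum in the statement.

Suppose that $\Delta/\Theta\to0$ along a sequence. Since $\Delta\ge1$, we have $K\to\infty$. Along a subsequence, $N/K^{3/2}$ either tends to zero or is bounded away from zero. In the first case $N+\Delta=o(K^{3/4}N^{1/2})$, contrary to Prop. 6. In the second case $D=\Delta$ contradicts Prop. 8(a).

Suppose that $\Delta/\Theta\to\infty$. By Prop. 9, $K\to\infty$. The last claim excludes any subsequence with $N/K^{3/2}\to\infty$, so $N=O(K^{3/2})$. Prop. 7, with $A$ growing slowly enough, then gives a contradiction. ∎

## 5. Few Trajectories & High Sampling Frequency

The two smallest values of $K$ can be solved exactly, and they behave in opposite ways.

**Theorem 11.** *For every $N\ge2$, $\Delta(3,N)=2N$ and $\Delta(4,N)=1$.*

**Proof.** See Appendix G. ∎

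Now fix durations $\tau_k>0$ and sample at frequency $f$, so that $p_k=\lceil f\tau_k\rceil$. Let $(i)$ denote the trajectory with the $i$-th largest duration.

**Theorem 12.** *Let $K\ge3$. Assume that the durations are distinct and that $\tau_{(1)}\ne3\tau_{(2)}$. Consider the cyclic order*

$$\begin{aligned}&(2),(1),(3),(4),\dots,(K)&&\text{if }\tau_{(1)}<3\tau_{(2)},\\&(1),(2),(3),(4),\dots,(K)&&\text{if }\tau_{(1)}>3\tau_{(2)}.\end{aligned} \tag{10}$$

*If the roots appear on the cycle in this order, up to rotation and reversal, then $\mathbf p$ is faithful for all large $f$. Otherwise, for all large $f$, no eigenmap is injective.*

**Proof.** See Appendix H. ∎

**Corollary 13.** *If the durations are independent and have a common density, then the probability that $\mathbf p$ is faithful tends to $2/(K-1)!$ as $f\to\infty$.*

**Proof.** The assumptions of Thm. 12 hold almost surely. Given the set of durations, its $K!$ arrangements are equally likely, and $2K$ of them agree with Eq. 10. Bounded convergence concludes the proof. ∎

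**Example 1.** The lengths $(2999,1000,1000)$ are faithful. The lengths $(1001,1000,1001,1000)$ are not: by Appendix G, the two shorter trajectories are drawn exactly on top of each other.

**Example 2.** Four trajectories that last $9,10,8,7$ seconds, in this order around the attractor, are faithful at all high frequencies. In the order $10,9,8,7$ they fail at all high frequencies. For random durations and $K=3,4,5,7$, the limiting probabilities of success are $1,\frac13,\frac1{12},\frac1{360}$.

## 6. Discussion & Conclusion

We determined how much inequality in length the planar Laplacian embedding of a DS can absorb. Three trajectories are embedded without crossings whenever the longest is less than three times as long as the shortest. This supports the choice of three trajectories in Fichera and Billard (2022). With four or more trajectories, long recordings must agree in length up to an absolute number of samples, and finer sampling can destroy the embedding. Resampling all the trajectories to a common length always restores it.

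Our results concern the ideal graph of a cycle with pendant paths. A graph built from a kernel may have further edges near the attractor, and we have not analyzed those. The crossings involve the interpolated trajectories, so a map fitted only at the sample points may not reveal them in its training loss. For $N=O(K^{3/2})$ we found the order of the tolerance but not its constant.

## Appendix A. Proof of Lem. 1 from Sec. 3

(a) On path $k$, the equations at the non-root nodes are $u_2=(1-\lambda)u_1$ and $u_{n+1}=(2-\lambda)u_n-u_{n-1}$. Their solutions are $u_n=a_k\cos((n-\frac12)\theta)$, which is the Chebyshev formula of Fichera and Billard (2022). Continue this formula to $n=p_k+1$. The root entry of $Lu-\lambda u$ is $(L_Cw)_k-(u_{p_k}-u_{p_k+1})$, and

$$u_n-u_{n+1}=2a_k\sin(\theta/2)\sin n\theta=\lambda\sum_{j\le n}u_j. \tag{11}$$

This gives Eq. 1. If $\cos\ell_k\theta\ne0$, then $u_{p_k}-u_{p_k+1}=m(\ell_k,\theta)w_k$.

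Hence $H(\theta)$ is the Schur complement of the non-root block of $L-\lambda$. The eigenvalues of the non-root block of $L$ correspond to the $p_k-1$ zeros of each $\cos\ell_k\theta$ in $(0,\pi)$. The number of negative eigenvalues of a symmetric matrix is the sum of those of an invertible principal block and of its Schur complement (Haynsworth, 1968). This gives Eq. 2.

(b) By Eq. 11, $m(\ell_k,\theta)/\lambda=\sum_{n\le p_k}\cos((n-\frac12)\theta)/\cos\ell_k\theta$, and the bounds follow. For $0\le t\le\tilde t$ and $\tilde t\theta<\pi/2$,

$$\partial_\theta\log\frac{\cos t\theta}{\cos\tilde t\theta}=\tilde t\tan\tilde t\theta-t\tan t\theta\ge0, \tag{12}$$

which gives the monotonicity.

(c) On $(0,\frac\pi{2p-1})$ the function $m(p-\frac12,\cdot)$ increases from $0$ to $\infty$. If all lengths equal $p$, Eq. 2 therefore gives $\theta_1=\theta_2=\vartheta_p$.

Now lengthen one path at its free end, and extend each vector by repeating its value there. The Laplacian quadratic form is unchanged and the norm does not decrease. By the min–max principle, no $\lambda_i$ increases. This proves the bounds on $\theta_i$. Finally, (b) gives $N(2-2\cos\vartheta_N)\le\kappa$. ∎

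## Appendix B. Proof of Lem. 2 from Sec. 3

The argument is a Sturm comparison. We use the following fact on periodic Jacobi matrices (Ferguson, 1980): the eigenvalues of $L_C$ plus any real diagonal matrix satisfy $\mu_1<\mu_2\le\mu_3<\mu_4\le\cdots$. By Eqs. 2 and 3, $H=H(\theta_i)$ has at most two negative eigenvalues, so $\mu_4>0$.

Let $Hw=0$ with $w\ne0$. By the three-term recursion, the zeros of $w$ on the cycle are isolated sign changes. There are at least two of them, because $\sum_km_{ik}w_k=0$. If $(b_k)$ is constant on each arc between consecutive zeros, then

$$(bw)^{\mathsf T}H(bw)=\sum_k(b_k-b_{k+1})^2w_kw_{k+1}\le0 .$$

Four such arcs would give a four-dimensional space on which $H$ is non-positive, contrary to $\mu_4>0$. The number of zeros is even, so $x$ and $y$ each have exactly two.

The function $U$ is constant on each edge and jumps by $-(m_{2k}-m_{1k})x_ky_k$ at root $k$. If $r=1$, it is constant, and it is non-zero because $x$ and $y$ are independent solutions of one recursion. The polar angle is then strictly monotone. It makes one turn, because $x$ has two zeros.

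Let $r>1$, and let $(z,\tilde z)$ be an arc between the zeros of $x$. Up to sign, $x>0$ on it. If $y\ge0$ on this arc, then $U(z)\le0\le U(\tilde z)$ while $U$ is non-increasing. So $U$ and its jumps vanish there. The arc contains a root, and it follows that $y$ vanishes on the arc, which is impossible. The same argument applies to $-y$.

The zeros of $x$ and $y$ therefore alternate, and the curve visits the four quadrants once each, in order. Choose the sign of $y$ so that this order is counterclockwise. Then $U>0$ at the four zeros, where it does not jump. It is monotone between consecutive zeros, so it is positive everywhere. ∎

## Appendix C. Proof of Lem. 4 from Sec. 3

For $|t-n|<\frac12$, Eq. 11 gives

$$\rho_\theta:=\frac{-c_\theta'(t)}{\lambda\,c_\theta(t)}=\frac{\sum_{j\le n}\cos((j-\frac12)\theta)}{c_\theta(t)}=\frac{\sin n\theta}{2\sin(\theta/2)\,c_\theta(t)},\qquad1+\frac{g'}r=\frac{\rho_{\theta_2}}{\rho_{\theta_1}} .$$

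The value $c_\theta(t)$ is a fixed convex combination of $\cos((n\pm\frac12)\theta)$. By Eq. 12, each ratio $c_\theta(t)/\cos((j-\frac12)\theta)$ with $j\le n$ is non-increasing in $\theta$. Hence $g'\ge0$.

The sum over $j$ decreases with $\theta$, so $\rho_{\theta_2}/\rho_{\theta_1}\le c_1(t)/c_2(t)$. This is at most $c_1(\bar\ell)/c_2(\bar\ell)$: the inequality holds at the nodes by Eq. 12, and it passes to the interpolants.

Finally, $-\theta\,\partial_\theta\log c_\theta(t)$ is a weighted mean of the values of $\beta\tan\beta$ at $(n\pm\frac12)\theta$. So it equals $\beta\tan\beta$ for an intermediate $\beta$, and

$$\theta\,\partial_\theta\log\rho_\theta=n\theta\cot n\theta-\tfrac\theta2\cot\tfrac\theta2+\beta\tan\beta .$$

The derivative of $v\cot v$ is $O(v)$ on $[0,\pi/2]$, and $\theta\le n\theta\le2\beta$. The right side is therefore $\beta\cot\beta-1+\beta\tan\beta+O(\theta\beta)$, which is $T(\beta)+O(\theta\beta)$. ∎

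## Appendix D. Proof of Prop. 6 from Sec. 4

Put $b=\lambda_2P^2\le1/(2\sqrt K)\le\frac14$. Then $\lambda_2\le\frac1{16}$. For $\theta\le\theta_2$ this gives $\theta^2\le1.01\lambda$ and $\theta\le1.02\sin\theta$. Hence Eq. 3 holds, and $\cos\bar\ell\theta_2\ge1-0.505b\ge0.87$. Using Lem. 1(b) and $P\ge2$, we get

$$m_{1k}\le\lambda_2P/0.87\le b,\qquad\Omega\le-\log\cos\bar\ell\theta_2\le b .$$

Moreover $|d\cos\bar\ell\theta/d\lambda|=\bar\ell\sin\bar\ell\theta/(2\sin\theta)\le0.51P^2$. By Lem. 4,

$$\sigma\le\frac{0.51}{0.87}\,r(\lambda_2-\lambda_1)P^2\le0.6\,(r-1)\,b .$$

Therefore

$$\sigma(|q|+\Omega)\le0.6(r-1)\Big(\frac{|q|}{2\sqrt K}+\frac1{4K}\Big)\le(r-1)\max\Big\{\frac{|q|}{2\sqrt K},\frac1K\Big\}.$$

Props. 3 and 5(a) show that $\Phi$ is injective. The last claim follows from $\lambda_2\le\kappa/N\le4\pi^2/(K^2N)$. ∎

## Appendix E. Proof of Prop. 7 from Sec. 4

We open an eigenvalue gap with a slowly varying profile, and then add three long paths. Let $\varrho(s)=2$ where $\cos2s>0$, and $\varrho(s)=1$ elsewhere. Put $R=\lceil AK^{3/4}N^{1/2}\rceil$ and $k_0=\lfloor K/8\rfloor$. Set

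$$p_{k_0}=2R,\qquad p_{k_0\pm1}=R,\qquad p_k=N\varrho(\omega k)\ \text{ for all other }k .$$

We have $R/N\to\infty$, $R/(KN)\to0$ and $\lambda_2R^2=O(A^2/\sqrt K)\to0$. So Eq. 3 holds eventually, $c_i\to1$ uniformly, and $m_{ik}\sim\lambda_ip_k$ uniformly in $k$.

**The limit problem.** Consider $-w''=\Lambda\varrho w$ on $\mathbb R/2\pi\mathbb Z$. Since $\varrho\le2$, at most three of its eigenvalues lie below $2$, and one of them is $0$. Put $v=\pi\sqrt\Lambda/4$. The boundary conditions $w'(0)=w(\pi/2)=0$ and $w(0)=w'(\pi/2)=0$ lead, respectively, to

$$\tan v\,\tan(\sqrt2v)=1/\sqrt2\qquad\text{and}\qquad\tan v\,\tan(\sqrt2v)=\sqrt2 .$$

Each equation has a solution in $(0,\pi/4)$, and the corresponding functions extend by reflection to periodic eigenfunctions. So there are exactly two eigenvalues in $(0,1]$. They are distinct and simple, and their eigenfunctions do not vanish at $\pi/4$.

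**Convergence.** Restrict $x$ and $y$ to the cycle, regard them as functions of $\omega s$, and scale them to have supremum norm $1$. Each satisfies

$$-w''=(1+o(1))\,\Lambda_i\,w\,\mu_K,\qquad\Lambda_i=\frac{\lambda_iN}{\omega^2}\le1,\qquad\mu_K=\sum_k\frac{\omega p_k}N\,\delta_{\omega k}.$$

The measures $\mu_K$ converge weakly to $\varrho\,ds$. The functions are therefore uniformly Lipschitz, and their subsequential limits solve the limit problem. Each limit has norm $1$ and has a zero, so it is not constant. Since $x\perp y$ and $c_i\to1$, the two limits are orthogonal with weight $\varrho$.

Hence $r$ tends to a constant larger than $1$. On the two cycle edges at root $k_0$, both $|x|$ and $|y|$ are bounded below, and their slopes in $s$ are $O(1/K)$.

**The crossing.** By Eq. 4, one neighbour $j=k_0\pm1$ satisfies $I_j-I_{k_0}\asymp1/K$. We apply Prop. 5(b) with $k=k_0$, where $\xi=O(1/K)$.

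Let $b=\theta_1^2R^2\asymp A^2/\sqrt K$. Uniformly for $t\le\bar\ell$, Eq. 7 and $T(\beta)=\frac23\beta^2+O(\beta^4)$ give

$$g'=\tfrac13r(r-1)\theta_1^2t^2+o(b),\qquad F_*-\log c_1(t)=\tfrac12\theta_1^2t^2+o(b).$$

Thus $g'(F)=\frac23r(r-1)(F_*-F)+o(b)$, and $\sigma\to0$. Also $F_*-F_j\sim b/2$ and $h\sim3b/2$. It follows that

$$\Gamma\sim\tfrac12r(r-1)b^2\asymp A^4/K .$$

Since $A\to\infty$, eventually $\sigma\xi<I_j-I_{k_0}<\Gamma-\sigma\xi$. ∎

## Appendix F. Proof of Prop. 8 from Sec. 4

Write $p_k=N+Dd_k$ with $0\le d_k\le1$. All estimates below are uniform in $k$, in $(d_k)$ and in the choice of eigenmap.

**Scales.** Let $\ell=N-\frac12$ and $\vartheta=\vartheta_N$. Since $N\to\infty$, the equation $m(\ell,\vartheta)=\kappa$ gives $\vartheta\tan\ell\vartheta\sim\omega^2$. So $\ell\vartheta$ differs by $o(1)$ from the $\alpha$ of Eq. 9. In this appendix we put $\alpha=\ell\vartheta$, which changes $D_*$ by a factor $1+o(1)$. Define

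$$S=T(\alpha)+2=1+\frac\alpha{\sin\alpha\cos\alpha},\qquad\eta=\frac{D\vartheta}{\sin\alpha\cos\alpha}.$$

Then $\eta=D\vartheta(\cot\alpha+\tan\alpha)\le D/\ell+(1+o(1))D\omega^2\to0$, and

$$\eta\sim\frac{D\omega^2}{\sin^2\alpha},\qquad D_*^2\sim\frac{\pi S\sin^2\alpha}{\omega^3\,T(\alpha)}. \tag{13}$$

Let $\vartheta^-=\vartheta\ell/(\ell+D)$. Since $m(\ell+D,\vartheta^-)<\kappa$, Lem. 1(c) gives $\vartheta^-\le\theta_1\le\theta_2\le\vartheta$. In particular $r\to1$.

For $t\in[\ell,\ell+D]$ and $\theta\in[\vartheta^-,\vartheta]$ we have $|t\theta-\alpha|\le D\vartheta=\eta\sin\alpha\cos\alpha$. So Eq. 3 holds eventually, and on this rectangle

$$\sin t\theta\sim\sin\alpha,\qquad\cos t\theta\sim\cos\alpha. \tag{14}$$

Differentiating $m(t,\theta)$ there gives $D\,\partial_tm\sim\kappa\eta$ and $\vartheta\,\partial_\theta m\sim\kappa S$. Hence

$$m_{ik}=\kappa+\kappa\eta\big(d_k-e_i+o(1)\big),\qquad e_i=\frac{S(\vartheta-\theta_i)}{\vartheta\eta}. \tag{15}$$

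Here $0\le e_2\le e_1\le SD/(\ell\eta)\le2$.

**The cycle.** Use the norm $\|w\|^2=\frac2K\sum_kw_k^2$, and let $\mathcal E$ be the span of $\cos\omega k$ and $\sin\omega k$. Let $w$ be the vector of root values of $x$ or $y$, scaled to norm $1$. Split it as $w=w^0+w^\perp$, with $w^0\in\mathcal E$ and $w^\perp\perp\mathcal E$.

By Eq. 15, $\|(L_C-\kappa)w\|=O(\kappa\eta)$. All other eigenvalues of $L_C$ are at distance at least $\kappa$ from $\kappa$. So $\|w^\perp\|=O(\eta)$ and $\|L_Cw^\perp\|=O(\kappa\eta)$. The slope of a periodic function is bounded by the total variation of that slope. This gives

$$\max|(w^\perp)'|\le K\|L_Cw^\perp\|=O(\omega\eta),\qquad\max|w^\perp|=O(\eta).$$

The orthogonality of $x$ and $y$ reads $\sum_kW_kx_ky_k=0$, where

$$W_k=\frac{\sum_{n\le p_k}c_1(n-\frac12)\,c_2(n-\frac12)}{c_1(\ell_k)\,c_2(\ell_k)} .$$

The summands are positive and decreasing, so the numerators agree up to a factor $1+D/N$. By Eq. 14 the denominators agree up to a factor $1+o(1)$. The two root vectors are thus orthogonal up to $o(1)$. With the sign fixed in Lem. 2, there is a phase $\phi$ such that

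$$x=\cos(\omega s-\phi)+o(1),\qquad y=\sin(\omega s-\phi)+o(1),$$

and the derivatives of these formulas hold up to $o(\omega)$. In particular,

$$V\sim\omega,\qquad|xy|\le\tfrac12+o(1),\qquad|xyq|=O(\omega). \tag{16}$$

As in Hill's equation (Magnus and Winkler, 1966), the eigenvalue gap is governed by a second Fourier coefficient. Put $\hat d=\frac1K\sum_kd_k\exp(2\mathrm i\omega k)$. Let $B$ be multiplication by $(d_k)$, followed by projection onto $\mathcal E$. Its quadratic form on $\cos(\omega k-\varphi)$ is

$$\frac1K\sum_kd_k+\operatorname{Re}\big(\hat d\exp(-2\mathrm i\varphi)\big).$$

Projecting $H(\theta_i)w=0$ onto $\mathcal E$ and using Eq. 15 gives $Bw^0=e_iw^0+o(1)$. So $B=\operatorname{diag}(e_1,e_2)+o(1)$ in the basis $\cos(\omega k-\phi),\sin(\omega k-\phi)$. It follows that $e_1-e_2=2|\hat d|+o(1)$, and

$$\delta:=\frac{\theta_2-\theta_1}\vartheta=\frac\eta S\big(2|\hat d|+o(1)\big),\qquad\operatorname{Re}\big(\hat d\exp(-2\mathrm i\phi)\big)=|\hat d|+o(1). \tag{17}$$

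Since $0\le d_k\le1$, we have

$$|\hat d|\le\max_\varphi\frac1K\sum_k\max\{0,\cos(2\omega k-\varphi)\}=\frac1\pi+o(1).$$

**The paths.** The function $T$ is increasing, and $T(\beta)\ge\frac23\beta^2$. Moreover, $T(\beta)\cos\beta/\sin^2\beta$ extends to a positive continuous function on $[0,\pi/2]$. Hence $T(\beta)\sim T(\alpha)$ when $|\beta-\alpha|\le D\vartheta$.

In Eq. 7 we always have $\beta\le\alpha+D\vartheta$, and the error term is $O(\alpha^2/N)=o(T(\alpha))$. Also $\delta T(\alpha)=O(\eta)\to0$. Therefore

$$\sigma\le(1+o(1))\,\delta T(\alpha)\to0,\qquad\Omega\le\int_\ell^{\ell+D}\theta_1\tan t\theta_1\,dt\sim D\omega^2 . \tag{18}$$

By Eqs. 13 and 17,

$$\delta\,T(\alpha)\,D\omega^2=2\omega\big(\pi|\hat d|+o(1)\big)(D/D_*)^2. \tag{19}$$

**Part (a).** Eqs. 16, 18 and 19 give

$$\sigma|xy|(|q|+\Omega)\le\omega\big((D/D_*)^2+o(1)\big).$$

This is eventually smaller than $V\sim\omega$, so Prop. 5(a) applies.

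**Part (b).** Here $\hat d\to1/\pi$. By Eq. 17 we may take $\phi\to0$, after negating both coordinates if necessary. Let $j=\lceil K/8\rceil$ and $k=j-1$, so that $p_j=N$ and $p_k=N+D$. Both roots tend to $(1,1)/\sqrt2$. Hence $I_j-I_k\sim2\omega$ and $\sigma\xi=o(\omega)$. Also $h\sim D\omega^2=o(\alpha^2)$.

In the integral defining $\Gamma$, the points $F_j-v$ have parameter $t\in[\ell,\ell+D]$. There $g'\sim\delta T(\alpha)$. The points $F_*-v$ satisfy $c_1(t)\ge1-h-\theta_1^2/8=1-o(\alpha^2)$. There $\beta=o(\alpha)$, and so $g'=o(\delta T(\alpha))$. By Eq. 19, $\Gamma\sim2\omega(D/D_*)^2$, and Prop. 5(b) applies. ∎

## Appendix G. Proof of Thm. 11 from Sec. 5

**Three trajectories.** Let $\gamma=\arctan(\frac13\tan\frac\theta2)$ and $\psi_k=p_k\theta-\gamma$. Since $d\gamma/d\theta\le\frac32$, each $\psi_k$ increases with $\theta$. The quantity $3\cos\ell_k\theta-2\sin(\theta/2)\sin p_k\theta$ equals $\cos\psi_k$ times a positive factor that does not depend on $k$. In particular $\psi_k=\pi/2$ exactly at $\theta=\vartheta_{p_k}$.

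On the triangle, $(L_Cw)_k=3w_k-\sum_jw_j$. So Eq. 1 is equivalent to

$$a_k\cos\psi_k\text{ does not depend on }k,\qquad\sum_ks_k=0,\qquad\text{where }s_k=a_k\sin p_k\theta. \tag{20}$$

The root value $w_k$ exceeds the mean of the three root values by $\frac23\sin(\theta/2)s_k$. If the common value in Eq. 20 is non-zero, we scale it to $1$. Then $s_k=\cos\gamma\,(\tan\psi_k+\tan\gamma)$, and Eq. 20 says that $\theta$ is a zero of

$$J(\theta)=\sum_k(\tan\psi_k+\tan\gamma).$$

This function increases from $-\infty$ to $\infty$ between consecutive poles.

Let $p_1\ge p_2\ge p_3$ and $p_1<3p_3$. For $\theta\le\vartheta_{p_3}$ we have $\psi_1\le\pi/2+(2p_3-1)\vartheta_{p_3}<3\pi/2$. Also $J>0$ below $\vartheta_{p_1}$, and the common value can vanish only when two lengths coincide. The eigenvectors with $0<\theta\le\vartheta_{p_3}$ are therefore spanned by the following two.

* The first has $a=(-1,1,0)$ if $p_1=p_2$. Otherwise it belongs to the zero of $J$ in $(\vartheta_{p_1},\vartheta_{p_2})$. In both cases $a_1,s_1<0$ and $a_2,s_2>0$, while $a_3,s_3$ are both positive or both zero.
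* The second has $a=(0,-1,1)$ if $p_2=p_3$. Otherwise it belongs to the zero of $J$ in $(\vartheta_{p_2},\vartheta_{p_3})$, where $s_3>0$ and $s_2\le s_1$. In both cases $a_2,s_2<0$ and $a_3,s_3>0$.

By Lem. 1(c) these are $x$ and $y$, up to an invertible linear map of the plane. Note that $p_k\theta=\psi_k+\gamma<2\pi$. If $a_ks_k>0$, it follows that $p_k\theta<\pi$. That coordinate then moves strictly in the direction of the sign of $s_k$ as we follow path $k$ away from its root.

Place the origin at the centroid of the images $\zeta_1,\zeta_2,\zeta_3$ of the roots. For paths $1,2,3$ respectively, the root and all outward steps lie in

$$\{x<0\},\qquad\{x>0,\ y<0\},\qquad\{x\ge0,\ y>0\}.$$

So the paths are injective and pairwise disjoint. The vectors $\zeta_2$ and $\zeta_3$ are independent, so the triangle is not degenerate.

Path 1 moves left from the leftmost vertex of the triangle. The angle of the triangle at $\zeta_3$ is the union of the cones spanned by $-\zeta_3,\ \zeta_2-\zeta_3$ and by $-\zeta_3,\ \zeta_1-\zeta_3$. Every non-zero vector in these cones has $x<0$ or $y<0$. So path 3 meets the triangle only at its root, and the same argument applies to path 2. Hence $\Delta(3,N)\ge2N$.

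Now take $\mathbf p=(3N,N,N)$. At $\theta=\vartheta_N$ we have $N\theta=\pi/2+\gamma$, so $\psi_1>3\pi/2$. Thus $J$ has at least two poles below its pole $\vartheta_N$, and hence two zeros below it. So $\theta_2<\vartheta_N$, and Eq. 20 forces $a_2=a_3$ in both coordinates. Paths 2 and 3 have the same image.

**Four trajectories.** Here $\kappa=2$ and $\vartheta_N=\pi/(2N)$. Take $\mathbf p=(N+1,N,N+1,N)$, and evaluate Eq. 2 at $\theta=\vartheta_N$. Each long path contributes the zero $\pi/(2N+1)$. The matrix $H(\vartheta_N)$ has a zero diagonal entry in a non-zero row, so it has a negative eigenvalue. Hence $\theta_2<\vartheta_N$.

Consider the reflection that exchanges the two short paths. An odd eigenvector vanishes on the long paths, and Eq. 1 then gives $\cos N\theta=0$, so $\theta\ge\vartheta_N$. Thus $x$ and $y$ are even, and the two short paths have the same image. Equal lengths are faithful, so $\Delta(4,N)=1$. ∎

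## Appendix H. Proofs of Prop. 9 from Sec. 4 and Thm. 12 from Sec. 5

Fix $K$ and let $f\to\infty$. We treat two scalings together.

* **(S1)** The lengths are $p_k=\lceil f\tau_k\rceil$, as in Thm. 12. For $z>0$ put $\theta=z/f$ and $M_k(z)=z\tan z\tau_k$.
* **(S2)** The lengths are $p_k=N+f\tau_k$, where $f=o(N)$ is an integer and $\tau$ is a permutation of $0,\dots,K-1$. For real $z$ put $\theta=\pi/(2N-1-2fz)$ and $M_k(z)=-1/(z+\tau_k)$.

In both cases $f\theta=O(1)$, and $f\,m(\ell_k,\theta)\to M_k(z)$ locally uniformly away from the poles. The sum $M=\sum_kM_k$ increases from $-\infty$ to $\infty$ between consecutive poles. Each of its first two poles comes from exactly one $k$. In (S1), $M=0$ is the usual secular equation of a metric star graph (Berkolaiko and Kuchment, 2013).

**The limit eigenvalues.** Let $z_1$ be the zero of $M$ between its first two poles, and let $z_2$ be the next zero. Away from the poles, $H(\theta)$ eventually has $K-1$ eigenvalues bounded below by a positive constant. The remaining one is $-(M(z)+o(1))/(Kf)$. By Eq. 2, the values of $z$ that correspond to $\theta_1$ and $\theta_2$ tend to $z_1$ and $z_2$.

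Put $v_k=(M_k(z_1),M_k(z_2))$, so that $\sum_kv_k=0$. Since $H(\theta_i)=L_C+O(1/f)$, we can scale $x$ and $y$ to have mean $1$ on the roots. Then $f\big((x_k,y_k)-(1,1)\big)$ tends to a point $\zeta_k$, and $L_C\zeta=v$.

Consider the edge of path $k$ whose midpoint is at distance $t$ from the root. By Eq. 11, the outward step of a coordinate along it is

$$2w_k\sin(\theta/2)\,\big(\tan\ell_k\theta\,\cos t\theta-\sin t\theta\big).$$

So for small fixed $\varepsilon$, the point of path $k$ at distance $t\le\varepsilon f$ from the root satisfies

$$f\big(\Phi-(1,1)\big)=\zeta_k+tv_k+(1+t)\big(O(\varepsilon)+o(1)\big). \tag{21}$$

In this range each rescaled step equals $v_k+O(\varepsilon)+o(1)$.

**The directions in (S2).** Here $-\tau_{(1)}<z_1<-\tau_{(2)}<z_2<-\tau_{(3)}$. So $v_{(1)}$ lies in the third open quadrant and $v_{(2)}$ in the fourth. The other $v_k$ lie in the first, with the distinct slopes $(z_1+\tau_k)/(z_2+\tau_k)$.

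**The directions in (S1).** Path $k$ converges uniformly to the curve

$$t\mapsto\Big(\frac{\cos z_1t}{\cos z_1\tau_k},\ \frac{\cos z_2t}{\cos z_2\tau_k}\Big),\qquad0\le t\le\tau_k,$$

which leaves $(1,1)$ in the direction $v_k$. We describe these curves away from $(1,1)$.

We have $z_1\tau_k<\pi/2$ for $k\ne(1)$. Then $M(z_1)=0$ forces $\pi/2<z_1\tau_{(1)}<\pi$. So $x<1$ on curve $(1)$ and $x>1$ on all the others. Moreover $x$ is strictly monotone on every curve and, for large $f$, on every path.

If $\tau_{(1)}<3\tau_{(2)}$, then $z_2\tau_{(1)}$ and $z_2\tau_{(2)}$ lie in $(\pi/2,3\pi/2)$, and all other $z_2\tau_k$ lie below $\pi/2$. Since $M(z_2)=0$, the smaller of the two tangents is negative. Thus $z_2\tau_{(2)}<\pi$, so $y<1$ on curve $(2)$ and $v_{(2)}$ lies in the fourth quadrant. If $\tau_{(1)}>3\tau_{(2)}$, then $z_2\tau_k<\pi/2$ for all $k\ne(1)$.

The curves with $z_2\tau_k<\pi/2$ lie in $\{x>1,\ y>1\}$. In the coordinates $(\log x,\log y)$, their slope at parameter $t$ is $z_2\tan z_2t/(z_1\tan z_1t)$. This slope increases strictly with $t$, because $t\,\partial_t\log\tan zt=T(zt)+1$ increases with $z$. At a given value of $x$, the parameter $t$ increases with $\tau_k$. Hence the curve of a longer trajectory starts more steeply and stays strictly above that of a shorter one.

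We conclude that the limit curves meet only at $(1,1)$. The $v_k$ have distinct directions, and their clockwise order is Eq. 10.

**Different orders force an intersection.** This step applies to both scalings. Suppose that $\Phi$ is injective and $f$ is large. By Eq. 21, a small fixed disc around $(1,1)$ contains the cycle, and the paths first leave this disc at points arranged in the cyclic order of the $v_k$.

Join the exit points of paths $k$ and $k+1$ through these two paths and the edge between their roots. This arc cuts the disc in two. The other exit points are connected to each other inside the disc without meeting the arc, so they lie on one side of it. Thus $v_k$ and $v_{k+1}$ are neighbours in the cyclic order of directions, for every $k$. The two orders therefore agree up to reversal.

**Equal orders give an embedding in (S1).** Assume that the $v_k$ turn counterclockwise as $k$ increases. Three or more non-zero vectors with distinct directions and sum zero, taken in this order, are the sides of a strictly convex polygon.

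Put $b_k=\zeta_{k+1}-\zeta_k$, so that $b_k-b_{k-1}=-v_k$. The $b_k$ are then the vertices of a strictly convex polygon, and their mean $0$ is an interior point. So their directions are also distinct and turn counterclockwise. Hence the $\zeta_k$ are the vertices of a strictly convex polygon $\Pi$. The ray from $\zeta_k$ in the direction $v_k=b_{k-1}-b_k$ runs strictly outside the lines of both sides at $\zeta_k$.

We claim that these rays are disjoint. Suppose that rays $j\ne k$ meet at a point $Z$. The sides of $\Pi$ that have $Z$ strictly outside their lines form a chain, which passes through $\zeta_j$ and $\zeta_k$. Move a point $\zeta$ counterclockwise along the chain from one of these vertices to the other, and interpolate $v$ linearly along each side.

Then $v$ turns strictly counterclockwise and $Z-\zeta$ turns clockwise. Both point strictly out of the current side, so they are never opposite. The angle from $Z-\zeta$ to $v$ therefore increases strictly within $(-\pi,\pi)$. It vanishes at both ends, which is a contradiction.

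The rays are disjoint and have distinct directions. So there is $c_0>0$ with

$$|\zeta_j+tv_j-\zeta_k-\tilde tv_k|\ge c_0(1+t+\tilde t)\qquad\text{for }j\ne k\text{ and }t,\tilde t\ge0 .$$

Take $\varepsilon$ small and $f$ large. By Eq. 21, the parts of the paths within distance $\varepsilon f$ of the roots have disjoint images. The cycle is drawn as a convex polygon, and the steps of each such part point out of a side at its root. So $\Phi$ is injective within distance $\varepsilon f$ of the cycle.

The rest of each path stays away from the cycle and from the other paths, because the limit curves meet only at $(1,1)$. Each path is injective, since $x$ is strictly monotone on it. This proves Thm. 12.

**Proof of Prop. 9.** We first show that each $\Delta(K,N)$ is finite. Let one length tend to infinity while the others equal $N$, and consider the reflection that fixes the long path. Odd eigenvectors vanish on that path, so their eigenvalues are positive and independent of its length. Three slowly varying test vectors with separated supports on the long path show that $\lambda_2\to0$. So eventually $x$ and $y$ are even, and $\Phi$ is not injective.

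Suppose now that $\Delta(K,N)\to\infty$ along a sequence $N\to\infty$. Choose integers $f\to\infty$ with $f=o(N)$ and $Kf<\Delta(K,N)$, and use (S2). The cyclic order of the $v_k$ depends only on the ranks of the $\tau_k$. Since $K\ge4$, we can place the $\tau_k$ on the cycle in an order that differs from this one and from its reverse. The resulting lengths are eventually not faithful, contrary to $Kf<\Delta(K,N)$. ∎
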